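# A Constant Maxi-Min-Share Gap for Arbitrarily Large Electorates in Binary Perpetual Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary perpetual voting, $n$ agents face $m$ YES/NO decisions of equal weight. Gafni and Golan proposed an adaptive maxi-min-share (MMS) for this setting and asked how well it can be approximated. For indivisible goods with additive valuations, the fraction of the MMS that can be guaranteed tends to $1$ as $n$ grows. We show that this fails for binary decisions. There is a constant $c>0$ such that, for infinitely many $n$, some instance has no outcome giving every agent more than a $1-c$ fraction of her share, even offline. The instances are built from asymptotically good locally testable codes. They have $m=\Theta(\log n)$, which is the only regime where a constant loss can persist. On the positive side, we show that for all $n$ and $m$ the egalitarian outcome gives every agent at least half of the *largest* share, and that this guarantee can be met in polynomial time.

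## 1 Introduction

A voting body that makes many decisions can let a minority win some of them. To say how many, Gafni and Golan (2024) adapt the maxi-min-share from fair allocation. An agent splits the decisions into $n$ bundles, an adversary matches the bundles to the agents, and each agent decides the bundle she receives. The share $MMS^{adapt}$ is the number of decisions that the first agent can secure in this game.

Gafni and Golan show that all shares can be met when $n\le4$, that no online algorithm always meets them when $n\ge7$, and that Maximum Nash Welfare may give only an $O(1/n)$ fraction. Their impossibility result concerns online algorithms and full shares. They leave open what can be achieved offline and approximately.

Their motivating examples, parliaments and DAOs, have many voters, and there are good reasons to expect the loss to vanish as $n$ grows. It does so for goods. A random dictator meets every share in expectation. Moreover, when $n\gg m$, some dictator fully satisfies all but a vanishing fraction of the agents. Our main result is that the loss nevertheless does not vanish.

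### 1.1 Our Approach

The share lets an agent discount a few opponents.

**Example 1.1 (Informal).** Let $m\le n$. One agent votes NO on everything, and all others vote YES on everything. A YES agent who makes a single bundle secures nothing. With $m$ singleton bundles she secures $m-1$ decisions, since her opponent can be used only once.

We build an instance in which every agent has a few opponents, whom she can discount in this way. An outcome close to some agent's ballot then fails one of her opponents. The difficulty is to rule out all the *other* outcomes, and in particular compromises between ballots. The only constraints available for this are the agents themselves, and each new agent supplies a new ballot that must also be ruled out. We resolve this by making the ballots encode the words of a locally testable code and, at the same time, act as its tester.

### 1.2 Our Results

Let $\alpha_n$ be the largest fraction of $MMS^{adapt}$ that can be guaranteed offline in all instances with $n$ agents. We prove
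$$\tfrac12\ \le\ \inf_n\alpha_n\ \le\ \liminf_{n\to\infty}\alpha_n\ <\ 1 .$$

Section 2 gives the model and the tools we cite. In Section 3 we prove the lower bound with a polynomial-time algorithm (Theorem 3.1). We also show that a constant loss can persist only when $m=\Theta(\log n)$ (Proposition 3.1).

In Section 4 we prove the strict upper bound (Theorem 4.1). For infinitely many $n$, we find an instance where every outcome leaves some agent $\Omega(m)$ decisions short of her share. This also rules out guarantees "up to $o(m)$ decisions". The theorem holds, with a smaller constant, even if the adversary may give each agent any fixed number of bundles. The constant is very small, and we do not compute it.

### 1.3 Related Work

*Public Decisions and Perpetual Voting.* Conitzer, Freeman and Shah (2017) study shares for public decisions that ignore the other agents' preferences. Lackner (2020) introduces perpetual voting and a quota which, in our setting, is the expected utility under a random dictator. The closest work is that of Gafni and Golan (2024), described above. Their share is an instance of the extended maxi-min-share for allocation with externalities (Ghodsi, Saleh and Seddighin 2018).

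*MMS with Many Agents.* For additive goods, the achievable fraction of the MMS tends to $1$. This is due to Feige and Grinberg (2026a) and, independently, to Lin et al. (see the account in Farhat 2026). Ezra and Garbuz (2026) use error-correcting codes to force a loss of $\Omega(1/\log^2n)$, and Feige and Grinberg (2026b) force a loss of $\Omega(1/\log n)$. Theorem 4.1 therefore separates binary decisions from goods.

*Local Testing.* Asymptotically good locally testable codes were constructed by Dinur et al. (2022) and by Panteleev and Kalachev (2022). We also use the linearity test of Blum, Luby and Rubinfeld (1993), and the device of tying copies of a variable along an expander (Papadimitriou and Yannakakis 1991). Claim 4.1(a) is a weak analogue, for Paley matrices, of a theorem of Friedgut, Kalai and Naor (2002). The rounding in Lemma 3.2 follows Beck and Fiala (1981).

## 2 Preliminaries

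Agent $i\in[n]$ has a *ballot* $M_i\in\{\pm1\}^m$. Her utility from an outcome $z\in\{\pm1\}^m$ is the number of decisions on which they agree:
$$u_i(z)=\tfrac12\big(m+\langle M_i,z\rangle\big).$$
We write $\langle\cdot,\cdot\rangle_X$ for the inner product restricted to $X\subseteq[m]$. Products of vectors are coordinatewise.

### 2.1 The Adaptive MMS

**Definition 2.1.** For an integer $r\ge1$, let
$$MMS_i^{(r)}=\max_{X_1,\dots,X_n}\ \min_{\pi}\ \frac12\Big(m+\sum_{j=1}^n\langle M_i,M_{\pi(j)}\rangle_{X_j}\Big).$$
The maximum is over partitions of $[m]$ into $n$ possibly empty bundles. The minimum is over maps $\pi:[n]\to[n]$ that take each value at most $r$ times. The share of Gafni and Golan is $MMS_i^{adapt}=MMS_i^{(1)}$.

The shares weakly decrease with $r$. For $r=n$, following any one agent's ballot meets all of them. Averaging over permutations gives $MMS_i^{adapt}\le RDS_i$, where $RDS_i=\frac1n\sum_k u_i(M_k)$ is the random dictator share.

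### 2.2 Tools

**Fact 2.1 (Panteleev and Kalachev 2022, Theorem 1).** There is a constant $\omega$ and, for infinitely many $n_0$, a linear code $\mathcal C\subseteq\mathbb F_3^{n_0}$ of dimension at least $n_0/4$ and distance $\Omega(n_0)$, with the following property. It has a parity-check matrix with row and column weights at most $\omega$, and a word violating $j$ checks is within distance $O(j)$ of $\mathcal C$.

**Fact 2.2 (Blum, Luby and Rubinfeld 1993).** If $g:\mathbb F_3^k\to\mathbb F_3$ satisfies $g(a)+g(a')=g(a+a')$ for all but a $\zeta$ fraction of pairs, then $g$ agrees with a linear function on all but an $O(\zeta)$ fraction of points.

**Fact 2.3 (Paley 1933; Weil 1948).** Let $q\equiv3\pmod4$ be a prime power and $p=q+1$. Let $\psi$ be the quadratic character of $\mathbb F_q$, with $\psi(0):=-1$. For $\rho\in\mathbb F_q$, define the *row* $h_\rho$ on $\mathbb F_q\cup\{\infty\}$ by $h_\rho(y)=\psi(y+\rho)$ and $h_\rho(\infty)=1$. Together with the all-ones row $h_*$, these form an orthogonal basis of $\mathbb R^p$. The product of $j\ge1$ distinct rows $h_\rho$ has coordinate sum $O(j\sqrt p)$.

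We use bounded-degree expander multigraphs, in which every set $U$ of at most half the vertices has at least $|U|$ outgoing edges. These exist on any number of vertices. We also use two standard consequences of the Paley–Zygmund inequality:

- If $Y\ge0$ and $EY^2=O((EY)^2)$, then $\Pr[Y\ge EY/2]=\Omega(1)$.
- If $X$ has mean $0$, variance $\Delta^2$ and $EX^4=O(\Delta^4)$, then $X\le-\Omega(\Delta)$ with probability $\Omega(1)$.

## 3 Offline Approximation of Adaptive MMS

**Lemma 3.1.** For every agent $k$ there is an integer $b\ge0$ such that $MMS_k^{adapt}+b\le m$, and all but at most $b$ agents agree with $k$ on at least $MMS_k^{adapt}+b$ decisions.

*Proof.* Fix an optimal partition for $k$. Let $w_{ji}$ be the number of decisions in bundle $j$ on which $i$ agrees with $k$. By duality for the assignment problem, there are integers $a_j,b_i$ with $w_{ji}\ge a_j-b_i$ and $\sum_ja_j-\sum_ib_i=MMS_k^{adapt}$. Add a common constant to all of them so that $\min_ib_i=0$, and let $b=\sum_ib_i$.

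At most $b$ agents have $b_i>0$. Each remaining agent agrees with $k$ on at least $\sum_ja_j=MMS_k^{adapt}+b$ decisions. There is at least one such agent, so this number is at most $m$. ∎

**Lemma 3.2.** Given $b+1$ vectors in $\{\pm1\}^a$, one can find in polynomial time a sign vector that agrees with each of them on at least $(a-b)/2$ coordinates.

*Proof.* Take a vertex $y$ of the polytope of points in $[-1,1]^a$ orthogonal to all the vectors. It has at most $b+1$ fractional coordinates. Round each to a nearest sign.

If the total change is less than $b+1$, all the inner products are at least $-b$ by integrality. Otherwise $y$ has exactly $b+1$ zero coordinates. In that case, let the $i$-th of them follow the $i$-th vector. Again all the inner products are at least $-b$. ∎

**Theorem 3.1.** For all $n$ and $m$, one can compute in polynomial time an outcome $z$ with
$$\min_iu_i(z)\ge\tfrac12\max_kMMS_k^{adapt}.$$
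Hence every egalitarian outcome, meaning one that maximizes $\min_i u_i$, has the same guarantee.

*Proof.* For each $k\in[n]$ and $a\in[m]$, let $B$ be the set of agents who agree with $k$ on fewer than $a$ decisions. Apply Lemma 3.2 to $B\cup\{k\}$ on the first $a$ decisions, and follow $k$ elsewhere.

The agents in $B$ get at least $(a-|B|)/2$. The outcome differs from $M_k$ in at most $(a+|B|)/2$ places, so every other agent also gets at least $(a-|B|)/2$. Return the best of these $nm$ outcomes. By Lemma 3.1, each $k$ with a positive share has some $a$ with $a-|B|\ge MMS_k^{adapt}$. ∎

For most values of $n$ and $m$, much more is possible.

**Proposition 3.1.** If $n>(m-1)2^m$, some outcome meets all shares. For all $n$ and $m$, some outcome gives every agent at least a $1-\sqrt{2\ln(2n)/m}$ fraction of her share.

*Proof.* In the first case, $m$ agents have the same ballot. The adversary can give all nonempty bundles to them, so this ballot meets every share.

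For the second claim, let $\varepsilon=\sqrt{2\ln(2n)/m}$ and assume $\varepsilon\le1$. Make each decision independently: by a fair coin with probability $\varepsilon$, and by a random agent otherwise. Then $Eu_i=(1-\varepsilon)RDS_i+\varepsilon m/2$. By Hoeffding's inequality, $u_i<(1-\varepsilon)RDS_i$ with probability at most $1/(2n)$. Take a union bound over the agents. ∎

## 4 A Constant Gap for Large Values of $n$

**Theorem 4.1.** For every $r\ge1$ there is a constant $c>0$ with the following property. For infinitely many $n$, there is an instance with $n$ agents and $m=\Theta(\log n)$ decisions in which every outcome $z$ has an agent $i$ with
$$u_i(z)\ \le\ MMS_i^{(r)}-cm\ \le\ (1-c)\,MMS_i^{(r)}.$$

We first outline the proof. Stage I groups the decisions into *cells*, on which ballots are Paley rows. Stage II makes the rows encode a message, repeated over many *layers*. Which cells belong to a layer depends on the message, so layers from different messages cannot be pasted together. Stage III lets each ballot carry a few tests of this encoding.

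In Stage IV, an agent uses her layers as bundles. On each bundle she has essentially nonnegative inner product with everyone except a few opponents, so her share is almost $m/2$ or more. In Stage V, we show that every outcome fails in one of three ways: it violates many tests, it is far from consisting of Paley rows, or it nearly encodes a message and so fails an opponent of that message.

*Proof.* Fix $r$ and the code family of Fact 2.1. Let $q=3^\ell$ with $\ell$ odd, and let $p=q+1$. We first take $p$ sufficiently large, and then $n_0$ sufficiently large in terms of $p$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $r$ and the code family. The notation $\tilde O(\cdot)$ also hides a fixed power of $\log p$. Put
$$\theta=p^{-1/1000},\qquad L=\lceil\theta^{15}p\rceil .$$
Any positive power of $\theta$ outweighs the hidden factors. Let $I$ be the power of $3$ in $[\log_2p,\,3\log_2p)$, and define $d$ by $3^d=q/I$.

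### Stage I: Cells

A *block* is a set of $p$ decisions indexed by $\mathbb F_q\cup\{\infty\}$. A *cell* is a pair of blocks. We write $(S,F)$ for the restriction of a vector to a cell, and put $\hat S(\rho)=\langle S,h_\rho\rangle/p$ and $\hat F(\rho)=\langle F,h_\rho\rangle/p$.

Identify $\mathbb F_q$ with $\mathbb F_3^\ell$ as an additive group. Each cell is either *ordinary* or *signed*. The *label* of a row $\rho\in\mathbb F_q$ is its first $d$ coordinates in an ordinary cell, and its first $d-1$ coordinates in a signed cell. We identify a label with its set of rows. This set is a coset of a subgroup $W$ of size $I$ or $3I$.

Fix an outcome $(S,F)$ on a cell. Its *top row* $\rho^\circ\in\mathbb F_q$ maximizes $|\hat F(\rho)|$, and its *top label* is the label of $\rho^\circ$. Any other label $\sigma$ is *quiet* if $|\hat S(\rho)|,|\hat F(\rho)|\le\theta^{17}$ for all $\rho\in\sigma$. Define
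$$\iota=1-|\hat F(\rho^\circ)|,\qquad\lambda=1-|\hat S(\rho^\circ)|,$$
$$\eta=\sum_{\sigma\text{ quiet}}\ \sum_{\rho\in\sigma}\Big[\big(\hat S(\rho)-\operatorname{avg}_\sigma\hat S\big)^2+\hat F(\rho)^2\Big].$$

**Claim 4.1.**

(a) $\iota\le|\hat F(*)|+O(\eta^{1/3}+p^{-1/4})$.

(b) If $\lambda\le I^{-3}$, then $\lambda=\tilde O(\eta+p^{-1/2})$.

*Proof.* In this proof, expectations and function norms are taken over a uniform coordinate. Call $h_*$ and all rows outside quiet labels *loud*. By Parseval's identity there are $\tilde O(\theta^{-34})\le p^{1/8}$ loud rows.

Let $g=\sum x_\rho h_\rho$ be a combination of loud rows, and expand $g^4$ and $g^8$. By Fact 2.3, a product of rows that does not cancel in pairs has mean $O(p^{-1/2})$. Since $\sum|x_\rho|\le p^{1/16}\|g\|_2$, we get
$$Eg^4=\big(3+O(p^{-1/4})\big)\|g\|_2^4-2\sum x_\rho^4,\qquad Eg^8=O(\|g\|_2^8).\tag{1}$$

(a) Let $g$ be the projection of $F$ on the loud rows. Then $\|F-g\|_2^2=1-\|g\|_2^2\le\min(\eta,1)$. For $Z=g^2-1=(g-F)(g+F)$ we have $E|Z|\le2\sqrt\eta$ and $EZ^4=O(1)$. By Hölder's inequality,
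$$EZ^2\le(E|Z|)^{2/3}(EZ^4)^{1/3}=O(\eta^{1/3}).$$
On the other hand, (1) gives $EZ^2\ge2(1-\max x_\rho^2)-O(\eta^{1/3}+p^{-1/4})$. Hence $\max|x_\rho|\ge1-O(\eta^{1/3}+p^{-1/4})$. This maximum is $1-\iota$ or $|\hat F(*)|$, and (a) follows in both cases.

(b) Let $D=S\mp h_{\rho^\circ}$, with the sign chosen so that $D$ is nonzero on $\lambda p/2$ coordinates. Let $P$ be the space of vectors that are constant on each coset of $W$. We bound $\operatorname{dist}(D,P)$ from both sides.

Expand $\prod_{w\in W}(1\pm h_{\rho^\circ+w})/2$ and apply Fact 2.3. This shows that the cosets on which $h_{\rho^\circ}$ is constant cover at most $2^{1-|W|}p+O(|W|\sqrt p)=\tilde O(\sqrt p)$ coordinates. Since $D=\mp2h_{\rho^\circ}$ on its support, $D$ is nonconstant on every other coset that meets its support. Therefore
$$\operatorname{dist}(D,P)^2\ge\lambda/(3I)-\tilde O(p^{-1/2}).$$

The sum of the rows of any label lies in $P$, and $\hat D=\hat S$ on quiet labels. So $\operatorname{dist}(D,P)^2\le\eta+\|g\|_2^2$, where $g$ is now the projection of $D$ on the loud rows. By (1),
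$$\|g\|_2^2=E[Dg]\le\|D\|_{4/3}\|g\|_4=O(\lambda^{3/4})\|g\|_2 .$$
Thus $\|g\|_2^2=O(\lambda^{3/2})\le\lambda/(6I)$, and (b) follows. ∎

### Stage II: Encoding a Message

A *message* is a triple $\mu=(G,x,t)\in V:=\mathbb F_3^{12\ell}\times\mathcal C\times\mathbb F_3$. Its *variables* are $G\cdot a$ for $a\ne0$, the symbol $t$, and $t\pm x_u$ for $u\in[n_0]$.

*Sites.* There are $L$ layers. Each contains the following sites, and each site has a *view* of the message:

- For each parity check, a *check site*. Its view is $t$ together with the restriction of $x$ to the support of the check.
- For each $u\in[n_0]$ and $\beta\in\mathbb F_3$, a set of $I^2$ *echo sites* with view $t+\beta x_u$.

In each layer, $\lceil\theta^{19}n_0\rceil$ echo sites are *marked*.

Give each site a list $a_1,\dots,a_d$ of linearly independent vectors in $\mathbb F_3^{12\ell}$. We require every possible list to have frequency within a factor $2$ of uniform, both among all sites and among the marked sites of each layer. As $n_0$ is large, cycling through the lists achieves this.

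The possible views of a site $v$ form a space of dimension $d_v\le\omega+1$. Fix a basis of it. The *label* of $v$ under $\mu$ is
$$(G\cdot a_1,\ \dots,\ G\cdot a_{d-d_v},\ \text{view})\in\mathbb F_3^d .$$
The site *mentions* the variables $G\cdot a_i$ that appear here, and also $G\cdot(a_1+a_2)$. An echo site also mentions its view. A check site also mentions $t$ and the variables $t\pm x_u$ on its support. Each mentioned variable is a nonzero linear function of the label, and together they determine the label.

*Ties.* For each variable, place a bounded-degree expander on the sites that mention it, across all layers. Its edges, oriented arbitrarily, are *ties*. Each site is in $O(\ell)$ ties.

*Cells.* Under a message, every cell has an *owner* (a site), a label, and a *polarity* $\tau\in\{\pm1\}$.

1. Each site has an ordinary cell. The site owns it and gives it its own label.
2. Each tie $(v,v')$ has three ordinary cells, indexed by $\beta\in\mathbb F_3$. Cell $\beta$ is owned by $v$ if the tied variable equals $\beta$, and by $v'$ otherwise. Its label is the owner's label, rewritten in a fixed basis whose first coordinate is the tied variable.
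3. Each marked site owns three signed cells, indexed by $\beta\in\mathbb F_3$. Their label is the first $d-1$ coordinates of the site's label. Cell $\beta$ has polarity $-1$ if the view equals $\beta$, and $+1$ otherwise.

Ordinary cells always have polarity $+1$. The number $N$ of cells satisfies $Ln_0\le N=\tilde O(Ln_0)$.

**Claim 4.2.**

(a) For uniform $\mu$, each cell's label is uniform and independent of its polarity.

(b) Let $Y(\mu)$ be a sum, over the cells, of $[0,1]$-valued functions of their labels. Then $EY^2\le O((EY)^2)+p^{-9}N^2$.

(c) Two messages with different $G$ give the same label to an $\tilde O(1/p)$ fraction of the signed cells of any layer.

*Proof.* (a) A site's label is a surjective linear function of $\mu$. For a tie cell, the first coordinate of a proposed label determines the owner. So the cell has that label exactly when that owner has one particular label. For a signed cell, the label depends only on $G$ and the polarity only on $(x,t)$.

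(b) The lists of two sites are jointly independent for all but an $O(3^{2d-12\ell})=O(p^{-10})$ fraction of pairs. So, for all but $p^{-9}N^2$ pairs of cells, this holds for every choice of their owners. A cell's label and owner determine $G\cdot a_i$ for the first $d-\omega-1$ vectors of the owner's list. For these pairs of cells, any two given labels therefore occur together with probability $O(3^{-2d})$. Now expand $Y^2$ and use (a).

(c) The first $d-1$ vectors of a uniform list are all orthogonal to a given nonzero vector with probability at most $3^{1-d}$. ∎

**Claim 4.3.** Assign arbitrary labels to the sites. Suppose that the endpoints disagree on the tied variable in at most $\zeta N$ ties, where $\zeta\ge1/p$. Then some message produces the assigned label at all but $\tilde O(\zeta N)$ sites.

*Proof.* Give each variable its plurality value among the sites that mention it. By expansion, at most $2\zeta N$ sites *dissent* from some plurality value.

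Let $t$ be the plurality value of the variable $t$. Define $x^*_u$ so that $t+x_u^*$ is the plurality value of $t+x_u$. All but $2\zeta N/L$ checks have a non-dissenting site in some layer. Such a check is satisfied by $x^*$, and on its support the plurality value of $t-x_u$ is $t-x_u^*$. Every coordinate lies in some check. So by Fact 2.1 there is $x\in\mathcal C$ such that $(x,t)$ gives all but $O(\zeta N/L)$ of the variables $t\pm x_u$ their plurality values. Each of these variables is mentioned by $\tilde O(L)$ sites.

Let $g(a)$ be the plurality value of $G\cdot a$, with $g(0)=0$. Every non-dissenting site has $g(a_1)+g(a_2)=g(a_1+a_2)$. The lists are nearly uniform, and less than a $1/p$ fraction of pairs of vectors are dependent. By Fact 2.2 there is $G$ with $g(a)=G\cdot a$ for all but an $\tilde O(\zeta)$ fraction of $a$. Only $\tilde O(\zeta N)$ sites mention one of the exceptions. Take $\mu=(G,x,t)$. ∎

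### Stage III: Tests and Ballots

A *base ballot* $b$ for $\mu$ equals $(\tau h_\rho,\varphi h_\rho)$ on each cell. Here $\tau$ is the cell's polarity. The row $\rho$ within the cell's label and the sign $\varphi$ are chosen freely for each cell. The *piece* $b_j$ equals $b$ on the cells owned by layer $j$ under $\mu$, and is zero elsewhere.

For a cell $C$ and a label $\sigma$, let $w_C(\sigma)=\sum_{\rho\in\sigma}\hat S_C(\rho)$. We write $v$ for the cell of site $v$. The *tests* are the following linear functionals, for all $\rho\in\mathbb F_q$ and all choices of signs.

- **(T1)** $\pm\hat S_C(*)$ and $\pm\hat F_C(*)$, for any cell $C$.
- **(T2)** $\hat S_C(\rho)\pm\hat F_C(\rho)$, for an ordinary cell $C$.
- **(T3)** $w_C(\sigma)-\hat S_v(\rho)$, for a tie cell $C$ with endpoint $v$. This test is included when giving $v$ the label of $\rho$ makes $v$ the owner of $C$ and gives $C$ the label $\sigma$.
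- **(T4)** $\tau\hat S_C(\rho)\pm\hat F_C(\rho)+2\sum_\sigma w_v(\sigma)$, for a signed cell $C$ of $v$ and $\tau\in\{\pm1\}$. The sum is over the labels $\sigma$ of $v$ that give $C$ the label of $\rho$ and polarity $-\tau$. There are at most two such labels.

**Claim 4.4.** Every test is nonnegative on every piece of every base ballot.

*Proof.* This is immediate for (T1) and (T2). In (T3), both terms are $0$ or $1$. If $\hat S_v(\rho)=1$, then $C$ lies in the same piece and has label $\sigma$, so $w_C(\sigma)=1$.

In (T4), the first two terms have a negative sum only if $C$ lies in the piece with row $\rho$ and polarity $-\tau$. In that case $v$ also lies in the piece, and the last term equals $2$. ∎

*Packets.* Let $\Gamma$ be the power of $2$ in $[\theta^{-9},2\theta^{-9})$, and put
$$s=\lceil\theta^{-14}N/p\rceil,\qquad s'=\lceil\theta^{-20}s/L\rceil,\qquad J=\lceil40ps/\Gamma^2\rceil=O(\theta^4N).$$
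A test *meets* a layer if one of its cells has a possible owner there. Each test involves at most two cells and meets at most two layers.

A *packet* is a set of at most $s$ tests on disjoint cells, of which at most $s'$ meet any one layer. There are $O(pN)$ tests, so there are $\exp(\tilde O(s))$ packets. Define the *vector* $f$ of a packet by
$$\langle f,\cdot\rangle=\frac p{6I}\cdot(\text{sum of its tests}).$$
On each block, $f$ is a combination of rows whose coefficients have absolute sum at most $1$. In particular its entries lie in $[-1,1]$.

*Colors and roundings.* Fix a partition of the $p$ positions of a block into $\Gamma$ *colors* $K$ such that, for all rows $h,h'$,
$$|\langle h1_K,h'\rangle-\langle h,h'\rangle/\Gamma|\le p^{2/3}.\tag{2}$$
A random partition works, by Hoeffding's inequality. In particular $|K|\le2p/\Gamma$.

A *rounding* $\xi$ of $f$ is drawn independently on each of the at most $4s$ blocks of the packet's cells. On a block, draw independent signs with mean $f$, conditioned on $|\langle\xi-f,h1_K\rangle|\le p^{2/3}$ for all rows $h$ and colors $K$. Together with (2), this gives, on each block,
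$$|\langle\xi1_K,h\rangle-\langle f,h\rangle/\Gamma|\le2p^{2/3}.\tag{3}$$
By Hoeffding's inequality, the conditioning event has probability close to $1$. Likewise, for any fixed outcome $z$, each block satisfies $\langle\xi-f,z\rangle\le p^{2/3}$ with probability at least $1/2$.

*Ballots.* A ballot is determined by a base ballot $b$, a packet, a rounding $\xi$, and a color. Let $T$ be the set of positions of that color in the blocks of the packet's cells, so $|T|\le8ps/\Gamma$. On the cells, the ballot equals $\xi$ on $T$ and $b$ elsewhere.

There are also $J$ *badges* of $\Gamma$ decisions each. On every badge, the ballot is the row of the Sylvester–Hadamard matrix of order $\Gamma$ indexed by its color. In total,
$$m=2pN+\Gamma J\le3pN .$$

*Agents.* Independently for each message, create $6I+1$ agents.

- One *leader* has an independent uniform base ballot, packet and color, and a random rounding.
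- The $6I$ *companions* have the empty packet and the first color. Independently in each cell, the possible pairs $(\rho,\varphi)$ are dealt to them uniformly at random, with every pair used equally often.

Thus $n=(6I+1)|V|$, and $3^{n_0/4}\le n\le3^{2n_0}$. Each agent's base ballot is uniform for her message.

### Stage IV: Every Share Is High

**Claim 4.5.** With probability tending to $1$ as $n_0\to\infty$, every agent $i$ has
$$2\,MMS_i^{(r)}-m\ge-\tilde O(\theta^4N).$$

*Proof.* Consider two agents with the same $G$ and codewords $x\ne x'$. Whenever $x_u\ne x'_u$, some $\beta$ satisfies $t+\beta x_u=t'+\beta x'_u$. So in each layer the two agents have the same label on $\Omega(I^2n_0)$ echo cells. On each of these, their base ballots coincide independently with probability $1/(2I)$. By the Chernoff bound, they coincide on at least $n_0$ such cells, except with probability $\exp(-\Omega(In_0))$. Since $I$ is large, this holds with high probability for all such pairs and all layers. Assume that it does.

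Fix an agent, with data $b,f,\xi,T$. Let $Q_j$ be the set of decisions in the cells owned by layer $j$ under her message. She forms the bundles
$$X_0=T,\qquad X_j=Q_j\setminus T\quad(1\le j\le L).$$
She adds $\lceil2|T|/\Gamma\rceil$ badges to $X_0$ and $\lceil2|T\cap Q_j|/\Gamma\rceil$ badges to $X_j$. This uses at most $32ps/\Gamma^2+L+1\le J$ badges, and the rest go to $X_0$. All other bundles are empty.

Suppose a bundle is given to an agent with data $b',f',\xi',T'$. Each badge contributes $\Gamma$ to their inner product if their colors are equal, and $0$ otherwise. Apart from the badges, the inner product on $X_j$, for $j\ge1$, is
$$\langle b_j,\,b'(1-1_T-1_{T'})\rangle+\langle b_j,\,\xi'1_{T'}\rangle+\langle b_j1_{T\cap T'},\,b'-\xi'\rangle.\tag{4}$$

The third term vanishes if the colors differ. Otherwise it is at least $-2|T\cap Q_j|$, which the badges cover.

By (3), the second term is at least $\langle f',b_j\rangle/\Gamma-O(s'p^{2/3})$. By Claim 4.4, $\langle f',b_j\rangle\ge0$.

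The same two arguments show that the inner product on $X_0$, including its badges, is at least $\langle f,b'\rangle/\Gamma-O(sp^{2/3})$. Here $\langle f,b'\rangle\ge0$ because $b'$ is the sum of its pieces.

By (2), the first term of (4) is within $O(s'p^{2/3})$ of a weighted sum of $\langle b,b'\rangle_C$ over the cells $C$ in $Q_j$, with weights in $[\frac12,1]$. On an ordinary cell, $\langle b,b'\rangle_C\in\{0,2p\}$. On a signed cell it is at least $-2p$, and it is zero unless the labels agree. We bound the weighted sum according to the two messages.

- If $G\ne G'$, it is at least $-\tilde O(\theta^{19}n_0)$, by Claim 4.2(c).
- If $G=G'$ and $x\ne x'$, it is at least $pn_0-6p\lceil\theta^{19}n_0\rceil\ge0$.
- If the messages are equal, the polarities agree, so every term is nonnegative.
- If the messages differ only in $t$, it is at least $-6p\lceil\theta^{19}n_0\rceil$.

Only $2(6I+1)$ agents fall under the last case, and each receives at most $r$ bundles. Summing over the bundles, every assignment has total inner product at least
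$$-\tilde O\big(\theta^{19}Ln_0+\theta^{19}pn_0+(Ls'+s)p^{2/3}\big).$$
We have $Ln_0\le N$, $pn_0\le\theta^{-15}N$ and $(Ls'+s)p^{2/3}=O(\theta^{-34}p^{-1/3}N)$. So the total is at least $-\tilde O(\theta^4N)$. ∎

### Stage V: Every Outcome Fails Some Agent

**Claim 4.6.** There is a constant $c_0>0$, independent of $p$ and $n_0$, such that every outcome $z$ satisfies one of the following.

(i) The leader of a uniform message has a ballot $A$ with $\langle A,z\rangle\le-c_0\theta^3N$ with probability at least $\exp(-\tilde O(s))$. The probability is over the message and the leader's random choices.

(ii) For every realization of the instance, some companion has a ballot $A$ with $\langle A,z\rangle\le-c_0\theta^3N$.

*Proof.* To prove (i), it suffices to reweight the distribution of $A$, by a density of at most $\exp(\tilde O(s))$, so that $E\langle A,z\rangle\le-2c_0\theta^3N$. Indeed, $\langle A,z\rangle\ge-3pN$ always holds. The desired event then has reweighted probability at least $c_0\theta^3/(3p)\ge e^{-s}$.

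Call a test *violated* if its value on $z$ is below $-\theta^4$. Take an inclusion-maximal packet of violated tests.

**Case 1: The packet has $s$ tests.** Condition on the leader drawing this packet, and on $\langle\xi-f,z\rangle\le p^{2/3}$ in each of its blocks. This event has probability at least $\exp(-\tilde O(s))$. It does not affect the message, the base ballot or the color.

The average of $h_\rho$ over $\rho\in\mathbb F_q$ is $1$ at $\infty$ and $-1/q$ elsewhere. By Claim 4.2(a), the entries of $Eb$ therefore have absolute sum at most $2N$. So the cell positions outside $T$ contribute at most $2N$ in expectation. The rows of the Sylvester matrix average to a coordinate vector, so the badges contribute at most $J$.

Averaging over colors, the positions in $T$ contribute
$$\frac{\langle\xi,z\rangle}\Gamma\le\frac1\Gamma\Big(-\frac{\theta^4ps}{6I}+4sp^{2/3}\Big)=-\Omega\Big(\frac N{\theta I}\Big).$$
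This term dominates, and (i) holds.

From now on, assume that the packet has fewer than $s$ tests. By maximality, every violated test shares a cell with the packet, or meets one of at most $2s/s'$ layers where the limit $s'$ is reached. Call a cell *exceptional* if it is in a violated test. The number of exceptional cells is
$$\tilde O\big(s+(s/s')n_0\big)=\tilde O(\theta^{20}N).$$
Let $\iota_C,\lambda_C,\eta_C$ be the quantities of Stage I for $z$ on cell $C$, and let $\bar\eta=\frac1N\sum_C\eta_C$.

**Case 2: $\bar\eta\ge\theta^{20}$.** Condition on the empty packet. Cell $C$ then contributes $pZ_C$ to $\langle A,z\rangle$, where $Z_C=\tau\hat S_C(\rho)+\varphi\hat F_C(\rho)$. Since $\sum_{\rho\in\mathbb F_q}\hat S_C(\rho)=S_C(\infty)-\hat S_C(*)$, Claim 4.2(a) gives
$$EZ_C\le\big(1+|\hat S_C(*)|\big)/q.\tag{5}$$
We keep $\mu$ uniform. Given $\mu$, the $Z_C$ are independent, and we condition on two events that concern disjoint sets of cells.

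*Top labels.* Let $U(\mu)$ be the number of cells to which $\mu$ gives their top label. In $\min(U,s)$ of these cells, condition on $\varphi$ being opposite to the sign of $\hat F_C(\rho)$, counting $0$ as positive. This has probability at least $2^{-s}$ and leaves $\rho$ uniform. In a cell with label $\sigma$, it lowers the mean of $Z_C$ by at least $(1-\iota_C)/|\sigma|$.

A cell receives its top label $\sigma$ with probability $|\sigma|/q$. By Claim 4.2(b), the expected number of such cells left untreated is at most $EU^2/s=\tilde O(\theta^{14}N/p)$. So $E\sum_CZ_C$ drops by at least
$$\frac1q\sum_C(1-\iota_C)-\tilde O(\theta^{14}N/p).\tag{6}$$

*Quiet labels.* Let $Y(\mu)$ be the sum of $\operatorname{Var}(Z_C\mid\mu)$ over the cells to which $\mu$ gives a quiet label. By the definition of $\eta_C$, its mean is $y=\bar\eta N/q$. Claim 4.2(b) gives $EY^2=O(y^2)$, so $Y\ge y/2$ for an $\Omega(1)$ fraction of the messages.

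Fix such a message, and put $\Delta^2=y/s\ge\theta^{34}/2$. Each of these cells has $|Z_C|\le2\theta^{17}$ and variance at most $2\theta^{34}\le4\Delta^2$. We can therefore form $\lfloor s/10\rfloor$ disjoint groups of them, each with total variance in $[\Delta^2,5\Delta^2]$.

The centered sum of a group has fourth moment $O(\Delta^4)$, so it is at most $-\Omega(\Delta)$ with probability $\Omega(1)$. Condition on this in every group. The event has probability $\exp(-O(s))$. Averaged over $\mu$, it lowers $E\sum_CZ_C$ by
$$\Omega(s\Delta)=\Omega\big(\theta^{-7}\sqrt{\bar\eta}\,N/p\big).\tag{7}$$

Combining (5), (6) and (7) with the contribution of the badges,
$$E\langle A,z\rangle\le\frac pq\sum_C\big(\iota_C+|\hat S_C(*)|\big)+O(\theta^4N)-\Omega\big(\theta^{-7}\sqrt{\bar\eta}\,N\big).$$
On a non-exceptional cell, (T1) and Claim 4.1(a) bound the summand by $O(\theta^4+\eta_C^{1/3})$. On an exceptional cell it is at most $2$. By concavity, the sum is $O(\theta^4+\bar\eta^{1/3})N$.

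Finally, $\bar\eta\ge\theta^{20}$ gives $\bar\eta^{1/3}\le\theta^{-10/3}\sqrt{\bar\eta}$ and $\theta^{-7}\sqrt{\bar\eta}\ge\theta^3$. The negative term dominates, so $E\langle A,z\rangle\le-\Omega(\theta^3N)$, and (i) holds.

**Case 3: $\bar\eta<\theta^{20}$.** Call a cell *good* if it is not exceptional and $\eta_C\le I^{-15}$. All but $\tilde O(\theta^{20}N)$ cells are good.

A good cell has $\iota_C=O(I^{-5})$, by (T1) and Claim 4.1(a). If it is ordinary, (T2) gives $\hat S_C(\rho^\circ)\ge1-O(I^{-5})$. Then $S_C$ differs from $h_{\rho^\circ}$ on an $O(I^{-5})$ fraction of the block, so
$$w_C(\sigma)=1[\sigma\text{ is the top label of }C]+O(I^{-4}).\tag{8}$$

Assign to each site the top label of its cell. Consider a tie $(v,v')$ whose three cells and two endpoint cells are good. Suppose that $v$ and $v'$ give the tied variable different values $\beta$ and $\beta'$. Then each of them claims cell $\beta$, and they give it different labels. By (T3), $w_C$ is close to $1$ on both labels, which contradicts (8). So the endpoints disagree in only $\tilde O(\theta^{20}N)$ ties. Let $\mu=(G,x,t)$ be the message given by Claim 4.3.

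Call a cell *correct* if it is good, and each of its possible owners has a good cell whose top label agrees with $\mu$. All but $\tilde O(\theta^{20}N)$ cells are correct. We claim that in a correct cell, the top label is the label under $\mu$, and
$$\tau\hat S_C(\rho^\circ)\ge1-O(I^{-4}),$$
where $\tau$ is the polarity under $\mu$.

For site cells this is already known. For tie cells it follows from (T3) and (8). For a signed cell of $v$, apply (T4) with $\rho^\circ$ and $\tau$. The sum omits the label of $v$, so it is $O(I^{-4})$ by (8), and the inequality follows. Next apply (T4) with $\rho^\circ$ and $-\tau$. The sum must now be close to $1$, so it includes the label of $v$. This says that $\rho^\circ$ has the required label.

By Claim 4.1(b), on every correct cell the entries of $S_C-\tau h_{\rho^\circ}$ have absolute sum
$$\lambda_Cp=\tilde O(\eta_C+p^{-1/2})\,p.\tag{9}$$

Let $\bar A$ be the average ballot of the companions of $\mu'=(G,x,t+1)$. It is zero on the second block of every cell. On the first block, it is the polarity under $\mu'$ times the average of the rows in the label under $\mu'$. We first compute $\langle\bar A,z\rangle$ as if every $S_C$ were exactly a row with the label and polarity given by $\mu$.

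Every site has different labels under $\mu$ and $\mu'$, since its view changes. So does every tie cell: either the tied variable changes, or the owner stays the same and its label changes. Ordinary cells therefore contribute $0$.

Signed cells have the same labels under $\mu$ and $\mu'$. Among the three cells of a marked site, exactly two change polarity. Each marked site therefore contributes $-p/(3I)$.

We now account for (9), for the cells that are not correct, and for the badges:
$$\langle\bar A,z\rangle\le-\frac{\theta^{19}pLn_0}{3I}+\tilde O(\theta^{20}pN)+\Gamma J\le-N .$$
The last step uses $N=\tilde O(Ln_0)$ and $\Gamma J=O(\theta^{-5}N)$. Some companion is at or below the average, so (ii) holds. ∎

To finish the proof, fix an outcome $z$ that satisfies (i). The leaders are independent. So the probability that none of them has $\langle A,z\rangle\le-c_0\theta^3N$ is at most
$$\exp\big(-|V|\exp(-\tilde O(s))\big).$$
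We have $|V|\ge3^{n_0/4}$ and $s=\tilde O(\theta n_0)$, so this is doubly exponentially small in $n_0$. For fixed $p$, the number $2^m$ of outcomes is only singly exponential in $n_0$.

Hence, for every large enough code length $n_0$, some realization satisfies Claim 4.5 and has, for every $z$, an agent $i$ with $\langle M_i,z\rangle\le-c_0\theta^3N$. For this agent,
$$MMS_i^{(r)}-u_i(z)\ \ge\ \tfrac12\big(c_0\theta^3N-\tilde O(\theta^4N)\big)\ \ge\ \frac{c_0\theta^3}{12p}\,m .$$
Keep $p$ fixed, set $c=c_0\theta^3/(12p)$, and let $n_0$ grow. Both $m$ and $\log n$ are linear in $n_0$. The second inequality of the theorem follows from $MMS_i^{(r)}\le m$. ∎

## 5 Discussion

The impossibility result of Gafni and Golan was restricted to online algorithms and to full shares. For an unbounded sequence of electorate sizes, Theorem 4.1 removes both restrictions, with a loss that does not shrink along the sequence. Since the fair outcome does not exist, neither foresight nor randomization can provide it ex post. Theorem 3.1 shows that the loss is never more than one half, and that the egalitarian rule achieves the constant approximation that Maximum Nash Welfare misses.

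Two questions remain. First, the number of agents in our instances is tied to the number of codewords, so we obtain the gap for infinitely many $n$. We do not prove that it holds for all large $n$. Second, our bounds on $\liminf_n\alpha_n$ are far apart. By Proposition 3.1, its value is determined by instances with $m=\Theta(\log n)$.
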